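# What the Efficient Set of a Cardinality Constrained Knapsack Problem Reveals about the Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much can be learned about the profits of a cardinality constrained knapsack problem with two binary weight objectives from its efficient solutions alone, without their profit values. For cardinality $k$, with $k$ items of distinct profits in each weight class, we show that there are $k^{4k}e^{O(k)}$ different efficient sets. We then assume that the profits follow unbounded distributions whose quantile functions are analytic with nonvanishing derivative. On compact ranges of the ranks that vary over the efficient set, this set determines the profits up to five or six parameters, with an error linear in the sampling error. The sixth parameter occurs exactly when the distributions come from a plane quartic curve. It occurs for exponential profits, but not for half-normal or lognormal ones.

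## 1 Introduction

Seipp, Ruzika, and Paquete [12] studied the problem of packing exactly $k$ items so that a real profit is large and two binary weights are small:

$$
\begin{aligned}
\max\ & \sum_i p_i x_i,\qquad \min\ \sum_i w^1_i x_i,\qquad \min\ \sum_i w^2_i x_i\\
\text{subject to }& \sum_i x_i=k,\qquad x\in\{0,1\}^n .
\end{aligned}
\tag{CCMKP}
$$

The items have four types $t\in\mathcal T=\{O,R,U,D\}$, with weights $w_O=(0,0)$, $w_R=(1,0)$, $w_U=(0,1)$, and $w_D=(1,1)$. By [12, Lemmas 3 and 11], no more than $k$ items of a type are needed, and $k$ items of each type make all $(k+1)^2$ weights feasible. We work in this setting and exclude ties within a type. Thus an *instance of size* $k$ consists of four lists

$$p_t(1)>p_t(2)>\dots>p_t(k),\qquad t\in\mathcal T .$$

A common shift of the profits has no effect, so their signs are irrelevant.

**Definition 1.** A solution is *efficient* if no solution is at least as good in all three objectives and better in one. Following [12], it is *viable* if no solution of the same weight has larger profit. Its *composition* $c=(c_t)_{t\in\mathcal T}$ records the number of packed items of each type.

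Efficient solutions are viable, and a viable solution packs an initial segment of each list. We therefore identify these solutions with their compositions.

In [12] the efficient set is computed from the profits and shown to be connected; see [3] for matroids with one binary objective. We reverse the direction. Suppose that we see which compositions are efficient, but no profit values. *How much do we know about the profits?* We give two answers.

The first is a count. There are $k^{4k}e^{O(k)}$ efficient sets, so that specifying one takes $\log_2 k+O(1)$ bits per item (Theorem 5). The standard hyperplane arrangement estimate gives only $k^{8k}e^{O(k)}$. We also observe that the two structure theorems of [12] say that the viable solutions define an alternating sign matrix. By our count, almost no alternating sign matrix arises in this way.

The second answer concerns the profits themselves. Suppose that the lists of $p$ are within Kolmogorov distance $\delta\ge1/k$ of fixed distributions that are unbounded and analytic in the sense of Definition 8, with $\delta$ small. Unless these distributions come from a plane quartic curve, every instance $q$ with the same efficient set satisfies

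$$\alpha\,q_t(i)=p_t(i)\pm\beta\left(\tfrac ik-\tfrac14\right)+\gamma_0+\gamma\cdot w_t+O(\delta)$$

for some $\alpha>0$, $\beta,\gamma_0\in\mathbb R$, and $\gamma\in\mathbb R^2$. The sign is $+$ for $O,D$ and $-$ for $R,U$. The estimate holds on compact ranges of those ranks $i/k$ that vary over the efficient set, and no regularity of $q$ is assumed. In the quartic case there is exactly one more parameter (Theorems 15 and 18).

The closest earlier work belongs to inverse multicriteria optimization. Roland, De Smet, and Figueira [11] adjust objectives so that given solutions become efficient. Dong and Zeng [2] define and test identifiability for parametrized convex problems. Perini et al. [9] study the region of all objectives that make given solutions of an integer program efficient. To our knowledge, neither the number of efficient sets of (CCMKP) nor the size of such a region has been determined before. A count of a similar nature, for coherent matching fields, is given in [1]. The link to quartic curves uses a classical theorem of Lie from web geometry [8], which we quote. Our contribution to that part is the reduction to a web and the stability estimate for arbitrary discrete instances.

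Section 2 collects the combinatorial facts that we need. Section 3 counts efficient sets, and Section 4 treats the recovery of profits. Section 5 closes with open questions.

## 2 Structural Properties

**Notation.** Let $e_t$ denote the unit vectors of $\mathbb R^{\mathcal T}$ and put $\varepsilon=e_O-e_R-e_U+e_D$. For four lists or functions $g=(g_t)$, write

$$F_g(x)=\sum_t\varepsilon_t\,g_t(x_t).$$

A *comparison* is a vector $y\in\mathbb Z_{\ge1}^{\mathcal T}$ with coordinate sum $k+2$.

**Observation 2.** The compositions of a fixed weight are $c^j=c^0+j\varepsilon$, $0\le j\le\ell$. The comparisons $y^j=c^{j-1}+e_O+e_D=c^j+e_R+e_U$, $1\le j\le \ell$, form the *chain* of this weight. Every comparison lies in exactly one chain.

Passing from $c^{j-1}$ to $c^j$ changes the best attainable profit by $F_p(y^j)$, which strictly decreases with $j$. Hence $c$ is viable if and only if

$$F_p(c+e_R+e_U)\ge0\ \text{ if } c_O,c_D\ge1,\qquad F_p(c+e_O+e_D)\le0\ \text{ if } c_R,c_U\ge1. \tag{1}$$

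In particular, the viable set and the sign vector $\sigma(p)=(\operatorname{sign}F_p(y))_y$ determine each other.

Call a swap *downward* if it replaces an item of type $t$ by one of type $s\ne t$ with $w_s\le w_t$.

**Lemma 3.** *A viable solution is efficient if and only if every downward swap strictly decreases its profit. Consequently, the efficient set is determined by the viable set and the weak order of the $4k$ profits.*

*Proof.* Necessity is clear. Suppose that the viable composition $c$ is dominated by $c'$, where we may assume that initial segments are packed. Put $g=c'-c$. Then $g_R+g_D\le0$ and $g_U+g_D\le0$, and by viability one of these inequalities is strict. We decompose $g$ without cancellation into vectors $\pm\varepsilon$ and downward swaps.

- If $g_D\ge0$, then $g=g_D\varepsilon-(g_R+g_D)(e_O-e_R)-(g_U+g_D)(e_O-e_U)$.
- If $g_O\le0$, then $g=g_O\varepsilon-(g_U+g_D)(e_R-e_D)-(g_R+g_D)(e_U-e_D)$.
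- If $g_D<0<g_O$, use $g_R(e_R-e_D)$ when $g_R\ge0$ and $-g_R(e_O-e_R)$ otherwise. Treat $U$ likewise. The remainder is $\mu(e_O-e_D)$, where $\mu$ is one of the nonnegative numbers $g_O$, $-g_D$, $-g_D-g_R$, $-g_D-g_U$.

Group the exchanged items accordingly. A group of the form $\pm\varepsilon$ preserves the weight, so it cannot increase the profit of $c$. The total change in profit is nonnegative, and at least one downward swap occurs. Hence some downward swap does not decrease the profit. □

**Observation 4.** Let $d(a,b)$ be the largest number of $D$-items in a viable solution of weight $(a,b)$. By [12, Theorems 8 and 9], a unit step in $a$ or $b$ increases $d$ by $0$ or $1$. Moreover, $d(a,0)=d(0,b)=0$, $d(a,k)=a$, and $d(k,b)=b$. Consider the $k\times k$ matrix with entries

$$d(a,b)-d(a-1,b)-d(a,b-1)+d(a-1,b-1).$$

All its partial row and column sums lie in $\{0,1\}$, and all its full row and column sums equal $1$. So it is an *alternating sign matrix*, and $d$ is its corner sum matrix in the sense of [10]. If $\sigma(p)$ has no zero entry, this matrix determines the viable set.

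## 3 The Number of Efficient Sets

There are $\prod_{j=0}^{k-1}(3j+1)!/(k+j)!=e^{\Theta(k^2)}$ alternating sign matrices of order $k$ [13]. Far fewer come from knapsack instances.

**Theorem 5.** *There are constants $c_1,c_2>0$ such that, for every $k$, the numbers of efficient sets, of viable sets, and of alternating sign matrices arising from instances of size $k$ all lie between $(c_1k)^{4k}$ and $(c_2k)^{4k}$.*

### 3.1 The Upper Bound

We encode a viable set by at most $4k$ comparisons. Naming their chains already costs a factor $k^{4k}e^{O(k)}$, so their positions within the chains may cost only $e^{O(k)}$. This is shown by rounding at dyadic scales, as in the scaling technique of [4].

Let $h_p(a,b)$ be the number of comparisons $y$ in the chain of $(a,b)$ with $F_p(y)>0$.

**Lemma 6.** *Let $A$ be a set of at most $4k$ weights. As $p$ varies, the restriction $h_p|_A$ takes at most $e^{Ck}$ values, where $C$ is an absolute constant.*

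*Proof.* For each power of two $s<2k$, define the nonincreasing lists

$$p^s_t(i)=p_t\big(s\lfloor (i-1)/s\rfloor+1\big),$$

and let $h^s=h_{p^s}$. Since $p^s_t(i+s)\le p_t(i)\le p^s_t(i)$, we have

$$F_{p^s}(y+s\varepsilon)\le F_p(y)\le F_{p^s}(y-s\varepsilon),$$

each inequality holding whenever its arguments are comparisons. Thus $|h^s-h_p|\le s$ and $|h^s-h^{2s}|\le3s$.

For the largest $s$, the lists $p^s_t$ are constant, and $h^s$ has at most two possible values.

Now suppose that $h^{2s}|_A$ is given. Then $h^s|_A$ is determined by the signs of $F_{p^s}$ at no more than $6s$ known consecutive comparisons in each chain. These values are linear forms in the $n_s=4\lceil k/s\rceil$ block values of $p^s$. Along $6s$ consecutive comparisons, each coordinate changes its block at most six times. So each chain contributes at most $25$ different forms, and there are at most $100k$ in total.

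By the Sauer–Shelah lemma, $M\ge n$ linear forms on $\mathbb R^n$ have at most $(eM/n)^n$ patterns of positivity. As $4k/s\le n_s\le12k/s$, there are at most $(25es)^{12k/s}$ possibilities for $h^s|_A$. The product of these bounds over $s=1,2,4,\dots$ is $e^{O(k)}$, and $h^1=h_p$. □

*Proof of the upper bound in Theorem 5.* For an attainable sign vector $\sigma$, consider the polyhedron in $\mathbb R^{4k}$ given by the $4k$ order constraints

$$p_t(i)-p_t(i+1)\ge1\quad(i<k),\qquad p_t(k)\ge0,$$

together with $F_p(y)\ge1$, $F_p(y)=0$, or $F_p(y)\le-1$ according to $\sigma_y$. It is nonempty by scaling and shifting, and it lies in the nonnegative orthant. Choose a vertex $p$ and $4k$ linearly independent constraints that are tight at $p$. They determine $p$, and hence $\sigma$.

Each step along a chain decreases $F_p$ by at least $4$. The chosen comparisons therefore lie in different chains. Let $A$ be the set of their weights. The chosen constraints can be read off from the following data:

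- the set $A$, with at most $\big(e(k+1)^2/(4k)\big)^{4k}\le(ek)^{4k}$ possibilities;
- the set of chosen order constraints, with at most $2^{4k}$ possibilities;
- the values $F_p(y)\in\{-1,0,1\}$ of the chosen comparisons, with at most $3^{4k}$ possibilities;
- the restriction $h_p|_A$, with $e^{O(k)}$ possibilities by Lemma 6.

Indeed, a chosen comparison has position $h_p$ in its chain if its value is $1$, and position $h_p+1$ otherwise. This bounds the number of viable sets, and thus of matrices. Four ordered lists can be merged into a weak order in at most $8^{4k}$ ways, so Lemma 3 gives the bound for efficient sets. □

### 3.2 The Lower Bound

Let the variables $z_{t,i}$ be independent and uniform on $(i-1,i)$, and put $p_t(i)=-\log z_{t,i}$. The sign of the comparison $(o,r,u,d)$ tells on which side of $z_{R,r}z_{U,u}/z_{O,o}$ the variable $z_{D,d}$ lies. We bound the entropy of $\sigma(p)$ by revealing one variable at a time, in the spirit of the classical lower bounds for threshold functions [7].

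**Lemma 7.** *There is $\kappa>0$ such that the following holds for large $k$. Let $\eta=\min(i,k-i)/k\ge k^{-1/10}$ and $i-1<\zeta<\zeta'<i$. Then there are at least $\kappa\eta^2k$ comparisons $(o,r,u,i)$, no two of which agree in $o$, in $r$, or in $u$, each satisfying*

$$\Pr\big[\zeta<z_{R,r}z_{U,u}/z_{O,o}<\zeta'\big]\ge\kappa\eta^5(\zeta'-\zeta).$$

*Proof.* Put $L=k+\frac12-i$, so that $\eta k\le L\le k$. For $v\in[2L/3,3L/4]$ define

$$\hat r(v)=\frac{(L-v)\zeta}{\zeta+v},\qquad \hat o(v)=\frac{(L-v)v}{\zeta+v}.$$

Then $\hat r+\hat o=L-v$ and $\zeta\hat o/\hat r=v$. Since $\zeta,v\ge\eta k/2$ and $\zeta+v\le2k$, both functions are at least $\eta L/16$. Their logarithmic derivatives are at most $-1/(L-v)+1/v\le-1/L$. Hence their derivatives are at most $-\eta/16$.

Let $v$ run through an arithmetic progression in $\frac12+\mathbb Z$ with difference $\lceil32/\eta\rceil$. The number of its terms in our interval is at least a constant times $\eta^2k$. Put

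$$u=v+\tfrac12,\qquad r=\lceil\hat r\rceil,\qquad o=k+2-i-u-r .$$

Then $\hat r\in(r-1,r]$ and $\hat o\in[o-1,o)$. For different terms, the values of $\hat r$ differ by at least $2$, and so do those of $\hat o$. The resulting comparisons therefore share none of $o,r,u$.

With probability at least $(\eta^2/1000)^2$, the variables $z_{R,r}$ and $z_{O,o}$ are within $\eta^2/1000$ of $\hat r$ and $\hat o$. Their relative deviations are then at most $0.016/k$, so $\zeta z_{O,o}/z_{R,r}$ is within $\frac14$ of the midpoint $v$ of $(u-1,u)$.

The event in the lemma asks $z_{U,u}$ to lie in an interval that starts at this point and has length

$$(\zeta'-\zeta)\frac{z_{O,o}}{z_{R,r}}\ge(\zeta'-\zeta)\frac{v-1/4}{\zeta}\ge\frac\eta2(\zeta'-\zeta).$$

Its conditional probability is therefore at least $\eta(\zeta'-\zeta)/4$. □

The same statement holds with any other type in place of $D$, by symmetry.

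*Proof of the lower bound in Theorem 5.* We may assume that $k$ is large. Fix distinct times $\tau_j\in[0,1]$ for the items $j=(t,i)$. Assign each comparison to the latest of its four items, and let $\sigma_j$ collect the signs assigned to $j$. Then $\sigma_j$ depends only on $z_j$ and earlier variables.

Let $\pi_j(\tau)$ be the probability that $\sigma_j$ is unchanged when $z_j$ is resampled independently. Entropy is at least the negative logarithm of the collision probability. The chain rule and Jensen's inequality therefore give

$$H(\sigma)\ge\sum_jH\big(\sigma_j\mid z_{j'}:\tau_{j'}<\tau_j\big)\ge\sum_j-\log\pi_j(\tau). \tag{2}$$

Now choose the times independently and uniformly. Consider an item $j=(t,i)$ with $\eta\ge k^{-1/10}$. Condition on $\tau_j$ and on the two values $\zeta<\zeta'$ of $z_j$. Each comparison from Lemma 7 is assigned to $j$ and changes its sign with probability at least $\tau_j^3\kappa\eta^5(\zeta'-\zeta)$. These events are independent, because the comparisons share no item other than $j$. Since $\zeta'-\zeta$ has density at most $2$,

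$$\mathbb E[\pi_j\mid\tau_j]\le\int_0^\infty2\exp(-\tau_j^3\kappa^2\eta^7k\,s)\,ds=\frac{2}{\tau_j^3\kappa^2\eta^7k}.$$

Another application of Jensen's inequality yields $\mathbb E[-\log\pi_j]\ge\log k+7\log\eta-O(1)$.

We sum this over the $4k-O(k^{9/10})$ items considered. The other terms of (2) are nonnegative, and the sum of the numbers $\log(1/\eta)$ is $O(k)$. Thus

$$H(\sigma)\ge4k\log k-O(k).$$

Almost surely $\sigma$ has no zero entry. We obtain at least $(c_1k)^{4k}$ viable sets and, by Observation 4, as many matrices. Finally, add a large multiple of $w^1+w^2$ to the profits. This preserves the viable set and makes every viable solution efficient. □

## 4 Recovering the Profits

### 4.1 The Limit Surface

**Definition 8.** A *profile* consists of four real analytic functions $P_t:(0,1)\to(0,\infty)$ with $P_t'<0$ and $P_t(\xi)\to\infty$ as $\xi\to0$. An instance $p$ of size $k$ is *$\delta$-close* to $P$ if

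$$\big|\,\#\{i:p_t(i)\ge P_t(\xi)\}-k\xi\,\big|\le\delta k\qquad\text{for all }t\in\mathcal T,\ \xi\in(0,1).$$

Thus $P_t$ is the upper quantile function of a profit distribution. The exponential, Pareto, half-normal, and lognormal distributions all qualify.

The lists $p_t(i)=P_t(i/(k+2))$ are $(2/k)$-close to $P$. Sorted independent samples from the four distributions are $\delta$-close with probability at least $1-8e^{-2k\delta^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality [6].

Fix a profile. From now on $x$ denotes a vector of proportions. Condition (1) suggests the surface

$$S=\Big\{x\in(0,1)^{\mathcal T}:\ \sum_tx_t=1,\ F_P(x)=0\Big\}.$$

For $x\in S$ let $\lambda(x)=\big(P_R(x_R)-P_O(x_O),\,P_U(x_U)-P_O(x_O)\big)$, so that

$$P_t(x_t)=P_O(x_O)+\lambda(x)\cdot w_t\qquad\text{for all }t. \tag{3}$$

Let $S^+$ be the part of $S$ on which both components of $\lambda$ are positive.

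**Lemma 9.**

1. *$S$ is a connected analytic surface, and each coordinate $x_t:S\to(0,1)$ is a surjective submersion.*
2. *Every level set of $x_t$ is a connected analytic curve on which each other coordinate is nonconstant.*
3. *$S^+$ is nonempty, open, and connected.*

*Proof.* Fix $x_D,x_R>0$ with $x_D+x_R<1$. On the segment $x_O+x_U=1-x_D-x_R$, the function $P_O(x_O)-P_U(x_U)$ has negative derivative in $x_O$ and runs from $+\infty$ to $-\infty$. So exactly one point of the segment lies in $S$, and it depends analytically on $(x_D,x_R)$. These two coordinates form a chart of $S$ onto an open triangle.

The level set $x_D=\xi$ is parametrized by $x_R\in(0,1-\xi)$. On it, $x_O$ and $x_U$ are positive and tend to $0$ as $x_R\to1-\xi$. By symmetry, this proves parts 1 and 2.

Let $N_t$ be the inverse of $P_t$, extended by the value $1$ to all smaller real arguments. For $\lambda\in\mathbb R^2$, the continuous nonincreasing function $\theta\mapsto\sum_tN_t(\theta+\lambda\cdot w_t)$ runs from $4$ to $0$. Where it equals $1$, all four terms lie in $(0,1)$, so it decreases strictly there. By (3), $\lambda:S\to\mathbb R^2$ is a continuous bijection. It is a homeomorphism by invariance of domain, and $S^+$ is the preimage of an open quadrant. □

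**Notation.** A *domain* is a nonempty, open, connected set $\Omega\subseteq S$. We write $J_t=x_t(\Omega)$, which is an open interval. A point of $S$ is *regular* if the four differentials $dx_t$ are pairwise independent there. By Lemma 9 and analyticity, the regular points form an open dense set.

The next lemma spreads information from one point over a whole domain.

**Lemma 10.** *Let $\Omega$ be a domain.*

1. *Let $z\in\Omega$, let $B_t\ni z_t$ be open intervals, and let $\Omega'$ be the component of $z$ in $\{x\in\Omega:x_t\in B_t\text{ for all }t\}$. Then either $J_t\subseteq B_t$ for all $t$, or some boundary point of $\Omega'$ in $\Omega$ has exactly three coordinates in their intervals.*
2. *Let $W_t\subseteq J_t$ be open sets. Suppose that some point of $\Omega$ has three coordinates in the respective sets, and that every such point also has its fourth coordinate in the respective set. Then $W_t=J_t$ for all $t$.*

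*Proof.* At a boundary point of $\Omega'$ in $\Omega$, each coordinate lies in the closure of its interval, and at least one is an endpoint. Let $E$ be the set of points of $\Omega$ at which at least two coordinates are endpoints. By Lemma 9, $E$ is closed and discrete in $\Omega$. Hence $\Omega\setminus E$ is connected and still projects onto each $J_t$. If all boundary points lie in $E$, then $\Omega'=\Omega\setminus E$. This proves part 1.

For part 2, take $z\in\Omega$ with $z_t\in W_t$ for all $t$, and let $B_t$ be the component of $z_t$ in $W_t$. The second alternative of part 1 would put an endpoint of some $B_t$ into $W_t$, which is impossible. □

We also use smoothing by integration, a standard device for functional equations [5].

**Lemma 11.** *Let $\Omega$ be a domain, $t\in\mathcal T$, and $\xi_0\in J_t$. For $\xi$ near $\xi_0$ there are probability measures $\mu_\xi$ on the curves $x_t=\xi$, supported in one compact subset of $\Omega$, under which each $x_s$, $s\ne t$, has a density $K_s(\xi,\cdot)$ with $K_s$ smooth in both variables. For locally bounded measurable functions $g_s$ on $J_s$, it follows that*

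$$g_t(\xi)=Ag(\xi)+\varepsilon_t\int F_g\,d\mu_\xi,\qquad\text{where}\quad Ag(\xi)=-\varepsilon_t\sum_{s\ne t}\varepsilon_s\int K_s(\xi,y)g_s(y)\,dy. \tag{4}$$

*Proof.* By Lemma 9, the curve $x_t=\xi_0$ has a point in $\Omega$ at which the other three coordinates have nonzero derivatives along the curve. Take a small box around it, in a chart $(x_t,v)$, in which these derivatives stay nonzero. Put $\mu_\xi=\varphi(v)\,dv$, where $\varphi$ is a smooth probability density compactly supported inside the $v$-interval of the box. The substitution $y=x_s(\xi,v)$ gives $K_s$. Integrating $F_g$ gives (4). □

### 4.2 Special Case: Exact Relations

**Definition 12.** Let $V$ be the vector space of all quadruples $f$ of continuous functions on $(0,1)$ with $F_f=0$ on $S$. Let $V_0\subseteq V$ be the five-dimensional subspace of quadruples

$$f_t(\xi)=a\,P_t(\xi)+\beta\,\varepsilon_t\big(\xi-\tfrac14\big)+\gamma_0+\gamma\cdot w_t,\qquad a,\beta,\gamma_0\in\mathbb R,\ \gamma\in\mathbb R^2 .$$

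The term with $\beta$ comes from the cardinality constraint $\sum_tx_t=1$.

The level curves of the four coordinates form a *4-web* on $S$. Modulo constants, the elements of $V$ are *abelian relations* of this web. The dimension count in the next proof is the classical one for such relations [8].

**Lemma 13.**

1. *Let $z$ be a regular point. Taking germs is an isomorphism from $V$ onto the space of quadruples $f$ of analytic germs at the points $z_t$ with $F_f=0$ on $S$ near $z$. Moreover, $\dim V\le6$.*
2. *If $\Omega$ is a domain, the functions $f_t$ are continuous on $J_t$, and $F_f=0$ on $\Omega$, then $f$ is the restriction of an element of $V$.*

*Proof.* Let $f$ be as in part 2, and let $z\in\Omega$ be regular. By (4), each $f_t$ is smooth.

*Analyticity.* Differentiate $F_f=0$ three times in an analytic chart near $z$. This expresses the cubic form $\sum_t\varepsilon_tf_t'''(x_t)(dx_t)^3$ linearly, with analytic coefficients, through

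$$Y=\big(f_t'(x_t),f_t''(x_t)\big)_{t\in\mathcal T}.$$

The cubes of four pairwise independent linear forms in two variables are a basis of the cubic forms. We can therefore solve for each $f_t'''(x_t)$, and we obtain a linear system $dY=MY$ with analytic coefficients. Restricting it to line segments through $z$ shows that $f_t$ is analytic near $z_t$, and that $Y(z)$ determines $Y$ near $z$.

*Dimension.* The equation $F_f(z)=0$ leaves three free parameters among the values $f_t(z_t)$. Its first derivative leaves two among the $f_t'(z_t)$. Its second derivative then leaves at most one among the $f_t''(z_t)$, since the squares $(dx_t)^2$ span the quadratic forms. So the solution germs form a space of dimension at most six.

*Extension.* Given an analytic solution germ, let $B_t\subseteq(0,1)$ be the largest interval to which $f_t$ continues analytically. Apply Lemma 10(1) to the domain $S$. By analyticity, $F_f=0$ on $\Omega'$.

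Suppose that at some boundary point only the coordinate $x_t$ lies outside its interval. The function $G=-\varepsilon_t\sum_{s\ne t}\varepsilon_sf_s(x_s)$ is analytic on a small box around this point, in a chart $(x_t,v)$. It equals $f_t(x_t)$ on a nonempty open subset. Hence $G$ is independent of $v$ on the whole box and continues $f_t$ beyond $B_t$, a contradiction. Thus all $B_t$ equal $(0,1)$, and the continuation $\tilde f$ lies in $V$.

*Uniqueness.* For $f$ as in part 2, let $W_t$ be the interior of the set where $f_t=\tilde f_t$. Since the coordinates are submersions, these sets satisfy the hypothesis of Lemma 10(2). So $f_t=\tilde f_t$ on $J_t$. This proves part 2, and the case $\Omega=S$ completes part 1. □

Let $\Gamma$ be a reduced complex plane quartic, possibly singular or reducible, with equation $G(X,Y)=0$ in general affine coordinates. Its *abelian differentials* are the forms $L\,dX/G_Y$, where $L$ is a polynomial of degree at most one. If a line $\ell_0$ meets $\Gamma$ in four distinct points, then nearby lines $\ell$ meet it in four points $\pi_t(\ell)$, $t\in\mathcal T$, which depend holomorphically on $\ell$.

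**Theorem 14** (Lie, with Abel's addition theorem; see [8, Chapters 3 and 4])**.** *Let $u_t$, $t\in\mathcal T$, be holomorphic germs at a point of $\mathbb C^2$ with pairwise independent differentials. The solution germs of $\sum_t\phi_t(u_t)\,du_t=0$ form a space of dimension three if and only if, for some $\Gamma$ and $\ell_0$ as above, a local biholomorphism to the dual plane takes the level curves of each $u_t$ to those of $\pi_t$. In that case the solutions are exactly those given by $\phi_t(u_t)\,du_t=\pi_t^*\omega$, where $\omega$ is an abelian differential.*

Call the profile *quartic* at a regular point $z$ if the complexification of $S$ near $z$ can be identified with a neighborhood of such a line $\ell_0$ so that

$$dx_t=\pi_t^*\omega_1,\qquad \varepsilon_tP_t'(x_t)\,dx_t=\pi_t^*\omega_2\qquad\text{for all }t, \tag{5}$$

for two abelian differentials $\omega_1,\omega_2$. In other words, both the ranks and the profits are abelian integrals on one quartic.

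**Theorem 15.** *If $P$ is quartic at one regular point, then it is quartic at all of them and $\dim V=6$. Otherwise $V=V_0$. For a quartic profile, $P_t'$ and $P_t''$ are algebraically dependent for every $t$.*

*Proof.* We have $V_0\subseteq V$ and $\dim V\le6$. At any regular point, Lemma 13 identifies $V$, modulo its three-dimensional space of constants, with the real solution germs of $\sum_t\phi_t(x_t)\,dx_t=0$. Every complex solution splits into real and imaginary parts that are solutions. So the complex solution space has dimension $\dim V-3$.

If $\dim V=6$, apply Theorem 14 to the solutions $\phi_t=1$ and $\phi_t=\varepsilon_tP_t'$. This gives (5). Conversely, (5) implies that $x_t$ and $\pi_t$ have the same level curves, so $\dim V=6$ by Theorem 14.

Finally, put $\psi=\omega_2/\omega_1$ on the component of $\Gamma$ that contains $\pi_t(\ell_0)$. By (5), $\varepsilon_tP_t'(x_t)$ and $\varepsilon_tP_t''(x_t)$ are the pullbacks of the rational functions $\psi$ and $d\psi/\omega_1$. Any two rational functions on an irreducible curve are algebraically dependent. □

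### 4.3 The General Case

We now pass from exact relations to arbitrary instances whose viable solutions lie near $S$.

**Definition 16.** An instance $q$ of size $k$ *$\delta$-tracks* a domain $\Omega$ if for every $x\in\Omega$ it has a viable composition $c$ with $\|c/k-x\|_\infty\le\delta$. A *window* for $\Omega$ consists of compact intervals $I_t\subset J_t$ whose interiors contain the coordinates of a common point of $\Omega$. We write

$$Q_t(\xi)=q_t(\lceil k\xi\rceil),\qquad\|g\|_I=\max_t\sup_{I_t}|g_t|,\qquad\operatorname{osc}_I(q)=\max_t\Big(\sup_{I_t}Q_t-\inf_{I_t}Q_t\Big).$$

Any compact subsets of the intervals $J_t$ are contained in a window.

**Theorem 17.** *Let $P$ be a profile, $\Omega$ a domain, and $I$ a window for $\Omega$. There are $C,\delta_0>0$, depending only on these data, with the following property. If $1/k\le\delta\le\delta_0$ and an instance $q$ of size $k$ $\delta$-tracks $\Omega$, then*

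$$\min_{f\in V}\|Q-f\|_I\le C\,\delta\,\operatorname{osc}_I(q).$$

*Proof.* Suppose not. Then there are instances $q^n$ of sizes $k_n$ that $\delta_n$-track $\Omega$, where $1/k_n\le\delta_n\to0$, and that violate the inequality with $C=n$. We mostly suppress the index $n$. All estimates below are uniform for large $n$.

Let $z$ be the common point of the window. Positive scaling and the addition of $\gamma_0+\gamma\cdot w_t$ preserve both viability and the violation. So we may assume that $\operatorname{osc}_I(q)=1$ and that $Q_t(z_t)=0$ for $t=O,R,U$.

Let $x$ lie in a fixed compact subset of $\Omega$, and let $c$ be viable with $\|c/k-x\|_\infty\le\delta$. Since $k\delta\ge1$,

$$1\le\lceil k(x_t-2\delta)\rceil\le c_t<\lceil k(x_t+2\delta)\rceil\le k .$$

Condition (1) and the monotonicity of the lists give

$$F_Q(x-2\delta\varepsilon)\ge0\ge F_Q(x+2\delta\varepsilon). \tag{6}$$

*Step 1: the functions $Q_t$ are uniformly bounded on compact subsets of $J_t$.*

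Let $W_t$ be the set of points of $J_t$ that have a neighborhood on which the functions $Q^n_t$ are uniformly bounded for large $n$. By the normalization, $z_t\in W_t$ for three types.

Suppose that $x^*\in\Omega$ has $x^*_s\in W_s$ for all $s\ne t$. Every $\xi$ near $x_t^*$ is the $t$-coordinate of a point of $\Omega$ near $x^*$. At that point, for either sign of $\varepsilon_t$, (6) gives

$$Q_t(\xi-2\delta)\ge-O(1),\qquad Q_t(\xi+2\delta)\le O(1).$$

Since $\delta\to0$, it follows that $x_t^*\in W_t$. By Lemma 10(2), $W_t=J_t$ for all $t$.

*Step 2: $F_Q=O(\delta)$ on compact subsets of $\Omega$.*

Fix $t$ and $\xi_0\in J_t$, and integrate (6) against the measures of Lemma 11. The kernels are smooth, and the $Q_s$ are bounded near their supports by Step 1. Hence

$$\int K_s(\xi,y)\,Q_s(y\pm2\delta)\,dy=\int K_s(\xi,y)\,Q_s(y)\,dy+O(\delta).$$

For either sign of $\varepsilon_t$, we obtain

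$$Q_t(\xi-2\delta)\ge AQ(\xi)-O(\delta),\qquad Q_t(\xi+2\delta)\le AQ(\xi)+O(\delta).$$

By Step 1, the functions $AQ$ are uniformly Lipschitz near $\xi_0$. Thus $Q_t=AQ+O(\delta)$ near $\xi_0$. Consequently $Q_t(\xi\pm2\delta)=Q_t(\xi)+O(\delta)$ on compact subsets of $J_t$. Inserting this into (6) proves the claim.

*Step 3: the contradiction.*

Let $f^n\in V$ minimize $\rho_n=\|Q^n-f^n\|_I$, so that $\rho_n>n\delta_n$. Put $g^n=(Q^n-f^n)/\rho_n$. Then

$$\|g^n\|_I=\min_{f\in V}\|g^n-f\|_I=1, \tag{7}$$

and by Step 2, $F_{g^n}\to0$ uniformly on compact subsets of $\Omega$.

If three components of $g^n$ are uniformly bounded near the coordinates of a point of $\Omega$, then so is the fourth, because $F_{g^n}$ is bounded near that point. By Lemma 10(2), all $g_t^n$ are uniformly bounded on compact subsets of $J_t$.

By (4), each $g_t^n$ is therefore locally the sum of a uniformly Lipschitz function and a function that tends uniformly to zero. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly to a continuous quadruple $g$. It satisfies $F_g=0$ on $\Omega$, so by Lemma 13(2) it is the restriction of an element of $V$. This contradicts (7). □

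**Theorem 18** (Recovery of the profits)**.** *Let $P$ be a profile and $I$ a window for $S^+$. There are $C,\delta_0>0$, depending only on $P$ and $I$, with the following property. Let $p$ be an instance of size $k$ that is $\delta$-close to $P$, where $1/k\le\delta\le\delta_0$. Let $q$ be any instance of size $k$ for which every efficient composition of $p$ is viable, for example one with the same efficient set.*

1. *There is $f\in V$ with $\|Q-f\|_I\le C\delta\operatorname{osc}_I(q)$.*
2. *If $P$ is not quartic, then there are $\alpha>0$, $\beta,\gamma_0\in\mathbb R$, and $\gamma\in\mathbb R^2$ such that*
$$\Big|\alpha\,q_t(i)-p_t(i)-\beta\varepsilon_t\big(\tfrac ik-\tfrac14\big)-\gamma_0-\gamma\cdot w_t\Big|\le C\delta\qquad\text{whenever }i/k\in I_t .$$

*If every viable composition of $p$ is viable for $q$, the same holds for windows for $S$, and hence on arbitrary compact subintervals of $(0,1)$.*

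*Proof.* Let $x\in S$, and subtract $\lambda(x)\cdot w_t$ from the profits $p_t(i)$. By (3), the number of items of type $t$ whose reduced profit is at least $P_O(x_O)$ is within $\delta k$ of $kx_t$. Adding or removing at most $4\delta k$ items turns the set of all these items into a set of $k$ items of largest reduced profit.

This solution is viable for $p$. If $x\in S^+$, it optimizes a weighted sum of the objectives with positive weights, so it is efficient. Hence $q$ $5\delta$-tracks $S^+$, or $S$ under the hypothesis of the last sentence. Theorem 17 gives part 1.

For part 2, scale $q$ so that $\operatorname{osc}_I(q)=1$. By Theorem 15, $f\in V_0$. We claim that its coefficient $a$ is bounded below by a positive constant when $\delta_0$ is small.

Otherwise there is a sequence of examples with $\delta\to0$ and $\limsup a\le0$. The oscillation on $I$ is a norm in $(a,\beta)$, so we may pass to a limit of these two coefficients. The limiting functions $aP_t(\xi)+\beta\varepsilon_t\xi$ are nonincreasing on $I_t$, are not all constant, and have $a\le0$. But

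$$aP_O'(z_O)+\beta\le0,\qquad aP_R'(z_R)-\beta\le0$$

at the common point $z$ of the window force $a=\beta=0$. This proves the claim.

Put $\alpha=1/a$ and divide the estimate of part 1 by $a$. It remains to replace $P_t(i/k)$ by $p_t(i)$. Closeness gives

$$P_t(i/k+2\delta)\le p_t(i)\le P_t(i/k-2\delta),$$

so this replacement costs $O(\delta)$ on $I_t$. □

An instance $q$ as in Theorem 18 can be computed from the efficient set by linear programming. It suffices to impose $q_t(i)-q_t(i+1)\ge1$ and the inequalities (1) for every efficient composition.

### 4.4 More on the Exceptional Profiles

The freedom left by Theorem 18 is already present in finite instances.

**Lemma 19.** *Let $f\in V$ have strictly decreasing components. Then for every $k$, the instances $P_t(i/(k+2))$ and $f_t(i/(k+2))$ have the same viable set.*

*Proof.* For a comparison $y$, consider the maximal segment of the open simplex through $y/(k+2)$ in direction $\varepsilon$. Both $F_P$ and $F_f$ strictly decrease along it. The function $F_P$ runs from $+\infty$ to $-\infty$, and $F_f$ vanishes at its zero. So the two functions have the same sign at $y/(k+2)$. Now apply Observation 2. □

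**Example 20** (Exponential profits)**.** Let $P_t(\xi)=-\log\xi$ for all $t$. Then $S$ is given by $x_Ox_D=x_Rx_U$. On the simplex we have the identity

$$\sum_t\varepsilon_t\,x_t(1-x_t)=2(x_Ox_D-x_Rx_U).$$

Hence $f_t(\xi)=\xi(1-\xi)$ defines an element of $V\setminus V_0$, and the profile is quartic. For $|\tau|\le1$, consider the strictly decreasing lists

$$q_t(i)=-\log\frac i{k+2}+\tau\,\frac{i}{k+2}\Big(1-\frac i{k+2}\Big).$$

By Lemma 19, their viable set does not depend on $\tau$. Neither does the weak order of the profits. By Lemma 3, all these instances have exactly the same efficient set, for every $k$. Thus the conclusion of Theorem 18(2) fails for exponential profits. ◁

**Example 21** (Half-normal and lognormal profits)**.** Suppose that one type has the standard half-normal distribution, and write $y=P_t(\xi)$. Then

$$P_t'=-\sqrt{\pi/2}\;e^{y^2/2},\qquad P_t''/(P_t')^2=y .$$

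For the standard lognormal distribution, write $P_t(\xi)=e^y$. Then

$$P_t'=-\sqrt{2\pi}\,e^{y+y^2/2},\qquad P_t''/(P_t')^2=(1+y)e^{-y}.$$

In both cases, as $y\to\infty$, the first function grows in absolute value faster than every positive or negative power of the second. So $P_t'$ and $P_t''$ are algebraically independent. By Theorem 15, the profile is not quartic, whatever its other three components are, and Theorem 18(2) applies. ◁

**Example 22** (Uniform profits)**.** The unboundedness in Definition 8 cannot simply be dropped. Let $f$ be any strictly decreasing function on $(0,1)$ with $f(\xi)+f(\frac12-\xi)=0$ for $0<\xi<\frac12$. For $\xi+\xi'<1$, the sum $f(\xi)+f(\xi')$ has the sign of $\frac12-\xi-\xi'$. Hence $\sum_t\varepsilon_tf(x_t)$ has the sign of $\frac12-x_O-x_D$ on the simplex.

By Observation 2 and Lemma 3, the lists $q_t(i)=f(i/(k+2))$ have the same efficient set as the lists $p_t(i)=1-i/(k+2)$. Here the ambiguity is infinite-dimensional. ◁

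## 5 Conclusion

We have measured in two ways what the efficient solutions of (CCMKP) say about the profits. Instances of size $k$ have $k^{4k}e^{O(k)}$ efficient sets, although the monotonicity rules of [12] allow $e^{\Theta(k^2)}$ arrays of solutions. For instances close to a profile, the efficient set fixes the profits on every window up to five parameters, or six for a quartic profile. The error is $O(1/k)$ for lists of quantiles and $O(k^{-1/2})$ in probability for independent samples.

Two questions remain open. First, the count suggests that the exact efficient set of a random instance may locate its profits much more precisely than Theorem 18 shows, since that theorem uses only the approximate position of the efficient solutions. Second, we do not know a combinatorial description of the alternating sign matrices that come from knapsack instances.
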